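# GLOBAL STEADY-STATE OPTIMIZATION OF FINITE CONTROLLED MARKOV CHAINS BY STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study likelihood ratio optimization of a finite communicating controlled Markov chain, with costs in $[0,1]$ and one softmax parameter for each of its $N$ state-action pairs. We construct an unbiased steady-state gradient estimator that is bounded independently of the length of the regenerative cycles. It drives a Robbins-Monro algorithm which, with high probability, comes within $\varepsilon$ of the global minimum in $\mathrm{poly}(N)(\kappa+\varepsilon^{-2})$ iterations, up to logarithms of the accuracy and confidence. Here $e^{-\kappa}$ is a known lower bound on the stationary probabilities under the initial policy. With exact gradients, $\varepsilon^{-2}$ improves to $\log(1/\varepsilon)$. Given a bound $D$ on the diameter, a version that uses a single trajectory needs $O(D\log 2D)$ transitions, with a constant polynomial in $N$, $1/\varepsilon$ and the inverse failure probability.

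## 1. INTRODUCTION

Glynn (1986) showed that the steady state of a finite Markov chain can be optimized by a Robbins-Monro recursion driven by likelihood ratio derivatives. Two difficulties have accompanied the method, now also called policy gradient, ever since. The estimator adds up scores over a whole regenerative cycle, so it is noisy when the system moves slowly. Also, convergence to the optimum is obtained by assuming that there is only one stationary point. This paper addresses both difficulties when all the action probabilities of a finite system are decision variables.

Global rates for this case are known, but the time scale of the system enters them polynomially. The bounds of Agarwal et al. (2021) contain powers of the discount horizon and, for ordinary gradient steps, of a ratio of occupation probabilities. In the average-cost analysis of Arda and Eryilmaz (2026), estimating the value function costs the cube of the mixing time. Unregularized softmax gradient steps can take exponentially long even with exact gradients (Li et al. (2023)), as can policy iteration (Fearnley (2010)).

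We obtain an iteration count in which the time scale enters only through an additive logarithm. We know of no earlier policy gradient method with this property, even with exact gradients.

Section 2 shows that a likelihood ratio estimator needs only the *last* action taken in each state. Section 3 combines this estimator with a logarithmic barrier and states the main theorem. Section 4 bounds the total number of simulated transitions, and Section 5 records the limitations.

## 2. A BOUNDED LIKELIHOOD RATIO ESTIMATOR

Let $S$ be a set of $d\ge2$ states, each with finitely many actions, and let $N$ be the number of state-action pairs $j=(x,a)$. In state $x$, action $a$ is chosen with probability $\sigma_\theta(x,a)$. A cost $f(x,a)$ is then paid, and the next state is $y$ with probability $p(x,a,y)$. The functions $\sigma_\theta$ and $f$ are known, while $p$ is available only through simulation. Our hypotheses are:

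(2.1) $0\le f\le1$.

(2.2) $\sigma_\theta(x,a)$ is positive and differentiable in the vector $\theta$.

(2.3) The system is communicating: the graph with an edge from $x$ to $y$ whenever $p(x,a,y)>0$ for some $a$ is strongly connected.

Glynn's model, with a cost that does not depend on $\theta$, is the case in which the action is the next state. Condition (2.3) allows deterministic policies to have several recurrent classes, so mixing times may be unbounded in $\theta$.

Let $q_\theta>0$ be the stationary distribution of the state-action pair. The steady-state cost is

$$\alpha(\theta)=\sum_j f(j)q_\theta(j).$$

Consider a stationary trajectory $\{(X_n,A_n):n\le0\}$. Its *last-action table* $Z$ lists, for each state $y$, the action $Z(y)$ taken at the most recent visit to $y$. The score of a table $z$ is

$$s_\theta(z)=\sum_{y\in S}\nabla\log\sigma_\theta(y,z(y)).$$

It has $d$ terms, however long the cycles are. Tables can be generated by forward simulation.

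PROCEDURE TABLE$(x,a)$:

1. Run the chain until it is at $x$.
2. Simulate complete cycles from $x$ back to $x$ until every state has been visited.
3. Set $Z(x)=a$. For $y\ne x$, take the *first* of these cycles that visits $y$, and let $Z(y)$ be the *last* action used at $y$ in that cycle.

**(2.4) THEOREM.** Assume (2.1) - (2.3).

(a) There are numbers $c(x,z)\ge0$, not depending on $\theta$, and a normalizing constant $W(\theta)$ such that

$$P_\theta\{X_0=x,\ Z=z\}=\frac{c(x,z)}{W(\theta)}\prod_{y\in S}\sigma_\theta(y,z(y)).$$

(b) The output of TABLE$(j)$ has the law of $Z$ given $(X_0,A_0)=j$.

(c) The gradients satisfy

$$\nabla\log q_\theta(j)=E_\theta[s_\theta(Z)\mid (X_0,A_0)=j]-E_\theta s_\theta(Z),$$

$$\nabla\alpha(\theta)=\mathrm{Cov}_\theta\big(f(X_0,A_0),\,s_\theta(Z)\big).$$

The proof is in Appendix 1. To use the theorem, we need pairs drawn from $q_\theta$. Propp and Wilson (1998) give an algorithm that observes one trajectory of an unknown irreducible chain on a known finite state space and outputs an exactly stationary state. Its mean duration is at most an absolute constant times the cover time, the largest mean time needed to visit all states. (A periodic chain may first be made lazy.)

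Draw two independent pairs $j,j'$ from $q_\theta$, and generate their tables $Z,Z'$ independently. By part (c),

$$(2.5)\qquad \tfrac12\,[f(j)-f(j')]\,[s_\theta(Z)-s_\theta(Z')]$$

is unbiased for $\nabla\alpha(\theta)$. Its norm never exceeds $d\max_j\|\nabla\log\sigma_\theta(j)\|$. All norms in this paper are Euclidean.

The factor $d$ is unavoidable. Take a walk on $\{1,\dots,d\}$, with $d$ even, that attempts an upward step with probability $e^\theta/(1+e^\theta)$ and a downward step otherwise. If $f$ is the indicator of the upper half, then $\alpha'(0)=d/8$.

Parts (a) and (b) adapt the last-exit proof of the Markov chain tree theorem (Anantharam and Tsoucas (1989)) and the tree sampling of Propp and Wilson. Sensitivity bounds free of the time scale appear in O'Cinneide (1993) and Owen et al. (2020). The table also resembles the replacing traces of Singh and Sutton (1996). What we add is its use as an exact likelihood ratio. The unbiased estimators of Zahavy et al. (2019) and Wang and Rhee (2026) accumulate costs along paths, and the estimator of Baxter and Bartlett (2001) accepts bias in order to limit variance.

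## 3. A ROBBINS-MONRO ALGORITHM FOR GLOBAL OPTIMIZATION

From now on there is one parameter for each pair:

$$(3.1)\qquad \sigma_\theta(x,a)=\frac{e^{\theta(x,a)}}{\sum_b e^{\theta(x,b)}},\qquad\theta\in\mathbb R^N.$$

Identify a table $z$ with the vector in $\{0,1\}^N$ that indicates its $d$ pairs. Then $s_\theta(z)=z-\sigma_\theta$, so a difference of scores is a difference of tables.

Let $\mathcal Q$ be the set of probability vectors $q$ on pairs satisfying

$$\sum_a q(y,a)=\sum_{x,a}q(x,a)p(x,a,y),\qquad y\in S,$$

and put $\alpha^*=\min_{q\in\mathcal Q}\langle f,q\rangle$. Limit points of the expected state-action frequencies of any policy lie in $\mathcal Q$. Hence no policy, even a history-dependent one, has expected long-run average cost below $\alpha^*$.

The function $\alpha$ is not convex, and it can be almost flat far from its infimum. We therefore descend

$$(3.2)\qquad \Phi_\lambda(\theta)=\lambda\,[\alpha(\theta)-\alpha^*]-\sum_j\log q_\theta(j),$$

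while slowly increasing $\lambda$. The unknown constant $\alpha^*$ does not affect the gradient.

The last term of (3.2) is the barrier of interior point methods; see Ye (2005) for their use in Markov decision problems. Agarwal et al. (2021) place a barrier on $\sigma_\theta$, and J. Zhang et al. (2020) apply policy gradients to convex functions of occupation measures. Placing the barrier on $q_\theta$ keeps the gradient bounded away from zero until $\Phi_\lambda$ is nearly minimal. Theorem 2.4 makes this choice usable. It shows that the barrier has bounded curvature in $\theta$, and a bounded unbiased gradient estimator, however small the probabilities $q_\theta(j)$ are.

The algorithm needs one piece of information about the uniform policy $\theta=0$:

(3.3) A number $\kappa$ is known such that $q_0(j)\ge e^{-\kappa}$ for every $j$.

If all positive transition probabilities are at least $p_{\min}$, then $\kappa=(d+1)\log(N/p_{\min})$ will do.

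Choose a confidence parameter $M\ge N$. Set $K=2^{18}d^2M^4$ and $n_0=\lceil K\kappa\rceil$, and define

$$(3.4)\qquad \gamma_n=\frac{128M}{K+(n-n_0)^+},\qquad \lambda_n=M\sqrt{1+\frac{(n-n_0)^+}{K}}.$$

ALGORITHM C:

1. Set $\theta_0=0$ and $n=0$.
2. Independently draw $j$ and $j'$ from $q_{\theta_n}$, and draw $j''$ uniformly from the $N$ pairs.
3. Simulating at $\theta_n$, obtain $Z,Z',Z''$ from independent calls to TABLE$(j)$, TABLE$(j')$ and TABLE$(j'')$.
4. Form
$$\eta_{n+1}=\tfrac12\lambda_n[f(j)-f(j')](Z-Z')+N(Z-Z'').$$
5. Set $\theta_{n+1}=\theta_n-\gamma_n\eta_{n+1}$.
6. Increase $n$ and return to Step 2.

By Theorem 2.4, the conditional mean of $\eta_{n+1}$ is $\nabla\Phi_{\lambda_n}(\theta_n)$. No transition probability or value function is estimated.

**(3.5) THEOREM.** Assume (2.1), (2.3), (3.1) and (3.3). For each $k\ge0$, with probability at least $1-e^{-M}[11+64M\log(1+k/K)]$,

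$$\alpha(\theta_{n_0+l})-\alpha^*\le\frac{4}{\sqrt{1+l/K}}\qquad\text{for all }0\le l\le k.$$

In particular, let $\varepsilon,\delta\in(0,1)$ and $M=\max\{N,\,2\log(225/(\varepsilon\delta))\}$. Then $\alpha(\theta_n)\le\alpha^*+\varepsilon$ with probability at least $1-\delta$ at iteration

$$n=n_0+\lceil16K/\varepsilon^2\rceil=O\big(d^2M^4(\kappa+\varepsilon^{-2})\big).$$

Implied constants are absolute throughout. If $\kappa$ is unknown, one can run the algorithm for $m=1,2,\dots$ with $\varepsilon=\delta=2^{-m}$ and $\kappa=4^m$. By the Borel-Cantelli lemma, the costs of the outputs then converge to $\alpha^*$ a.s.

Without simulation noise, $\lambda$ can grow geometrically.

**(3.6) THEOREM.** Under the hypotheses of Theorem 3.5, set $\theta_0=0$ and $n_1=\lceil160dN^2(1+\kappa)\rceil$, and iterate

$$\theta_{n+1}=\theta_n-\frac{\nabla\Phi_{\lambda_n}(\theta_n)}{20dN},\qquad \lambda_n=N\Big(1+\frac1{1120dN^2}\Big)^{(n-n_1)^+}.$$

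Then $\alpha(\theta_n)-\alpha^*\le4N/\lambda_n$ for $n\ge n_1$. Thus accuracy $\varepsilon\in(0,1)$ takes $O\big(dN^2(\kappa+\log(1/\varepsilon))\big)$ iterations.

Both theorems are proved in Appendix 2. For rational data, Theorem 3.6 says that ordinary gradient steps on (3.2), with a fixed step size, converge in a number of iterations polynomial in the input length and in $\log(1/\varepsilon)$.

## 4. THE TOTAL SIMULATION EFFORT

An iteration of Algorithm C lasts a constant number of cover times on average, and cover times can be very long. We control them by restarting the chain at a small rate $\beta\in(0,1)$.

A *run* is a trajectory that is terminated with probability $\beta$ before each transition. Define the normalized discounted cost

$$J_\theta(x)=\beta\,E_{\theta,x}\sum_{n\ge0}(1-\beta)^nf(X_n,A_n)\in[0,1],$$

and let $J^*(x)$ be its infimum over all policies. One stationary policy attains $J^*$ at every state (Puterman (1994), Chapter 6). Joining runs that start at uniformly chosen states gives a communicating system with transition law

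$$(4.1)\qquad p_\beta(x,a,y)=(1-\beta)p(x,a,y)+\beta/d.$$

The last pair of such a run is stationary for (4.1), so the Propp-Wilson algorithm is no longer needed.

**(4.2) THEOREM.** Assume (2.1) and (3.1), and suppose runs can be started at a uniformly chosen state. Let $\varepsilon,\delta\in(0,1)$. Apply Algorithm C to (4.1), tuned as in Theorem 3.5 with $\kappa=\log(dN/\beta)$ and accuracy $\varepsilon/d$. With probability at least $1-\delta$, its output satisfies

$$J_\theta(x)\le J^*(x)+\varepsilon\qquad\text{for all }x.$$

It stores $O(N)$ numbers, and the mean number of runs is

$$O\Big(d^3M^4\log d\,\big[\log(N/\beta)+d^2\varepsilon^{-2}\big]\Big).$$

The mean number of transitions is at most $1/\beta$ times this quantity.

The original system need not satisfy (2.3) in this theorem. We now return to its steady state, and measure the time scale in one of two ways:

(4.3) A number $H\ge1$ is known such that some policy has expected total cost at most $n\alpha^*+H$ over the first $n$ steps, for every $n$ and every initial state.

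(4.4) A bound $D\ge1$ on the diameter is known: for all $x\ne y$, some policy leads from $x$ to $y$ in mean time at most $D$.

Neither condition requires the initial policy, or any other policy that the algorithm tries, to mix quickly.

**(4.5) THEOREM.** Assume (2.1), (2.3) and (3.1), and let $\varepsilon,\delta\in(0,1)$.

(a) Suppose (4.3) holds and runs can be started at a uniformly chosen state. Use Theorem 4.2 with $\beta=\varepsilon/(2H)$ and accuracy $\varepsilon/2$. Then $\alpha(\theta)\le\alpha^*+\varepsilon$ with probability at least $1-\delta$, and the mean number of transitions is at most

$$(N/\varepsilon)^{O(1)}\log^4(2/\delta)\;H\log(2H).$$

(b) Suppose (4.4) holds and only one trajectory, with no restarts, is available. There is a procedure built from calls to Algorithm C that, with probability at least $1-\delta$, returns $\theta$ with $\alpha(\theta)\le\alpha^*+\varepsilon$ within

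$$\big(N/(\varepsilon\delta)\big)^{O(1)}\;D\log(2D)$$

transitions.

Appendix 3 gives the proofs and the procedure in (b). The passage from discounted to average cost follows J. Wang et al. (2022), whose lower bound shows that linear dependence on the diameter is necessary. Part (b) uses the device of Kearns and Singh (2002) of enlarging a set of known states.

Methods that store the observed transitions already achieve an optimal dependence on the time scale, with far better dependence on $N$ and $\varepsilon$ when any state can be sampled (Zurek and Chen (2024)). Such methods also achieve episode counts that are nearly or entirely free of the horizon (R. Wang et al. (2020), Z. Zhang et al. (2022)). For methods that store $O(N)$ numbers, as in Theorems 4.2 and 4.5(a), the bounds we know are at least quadratic in $H$ or $1/\beta$ at fixed accuracy (Z. Zhang and Xie (2023), Jin et al. (2024)).

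## 5. CONCLUSION

In a finite chain, the growth of likelihood ratio noise with cycle length can be removed by keeping one score per state. With a barrier on the stationary probabilities, the resulting Robbins-Monro algorithm finds a global optimum of a fully parameterized system. Its iteration count is logarithmic in the time scale, and the versions in Section 4 have total effort nearly linear in it.

Theorem 2.4 holds for any parameterization satisfying (2.2), but the global results need (3.1) and full observation of the state. The powers of $N$ and the numerical constants are large, and we have not tried to optimize them.

## APPENDIX 1: PROOF OF THEOREM 2.4

*Part (a).* A *configuration* $(x,z,t)$ consists of a root $x$, a table $z$, and a map $t:S\setminus\{x\}\to S$ whose iterates lead from every state to $x$. Give it the weight

$$\nu(x,z,t)=\prod_{y}\sigma_\theta(y,z(y))\prod_{y\ne x}p(y,z(y),t(y)).$$

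Let $c(x,z)$ be the sum of the second product over $t$. The total weight $W(\theta)$ is positive by (2.2) and (2.3).

Let configurations evolve in two stages.

(i) Draw $x'$ from $p(x,z(x),\cdot)$, and extend $t$ to a map $g:S\to S$ by setting $g(x)=x'$.

(ii) Make $x'$ the root, erase $g(x')$, and redraw $z(x')$ from $\sigma_\theta(x',\cdot)$.

The pair $(x,z(x))$ then moves as the controlled chain does. We claim that $\nu$ is invariant.

After stage (i), $g$ has exactly one cycle, and this cycle contains $x'$. Every triple $(x',z,g)$ with this property comes from exactly one configuration, since the old root must be the predecessor of $x'$ on the cycle. Stage (i) therefore carries $\nu$ to the weights

$$\prod_y\sigma_\theta(y,z(y))\,p(y,z(y),g(y)).$$

The property just named says only that $g$ leads every state to $x'$, so it places no restriction on $g(x')$. In stage (ii) we may therefore sum freely over the old values of $z(x')$ and $g(x')$, and the factor at $y=x'$ sums to one. Redrawing $z(x')$ restores $\nu$, which proves the claim.

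Now start from $\nu/W(\theta)$ at time $-n$. The state-action process is stationary, and the configuration at time 0 has law $\nu/W(\theta)$. Its table is the last-action table whenever all states have been visited since time $-n$. This event has probability tending to one as $n\to\infty$. Summing over $t$ gives (a).

*Part (b).* Let $\pi_\theta$ be the stationary law of the state. Fix $k$ cycles from $x$ to $x$, including their actions. The probability that $X_0=x$ and that these were the $k$ most recent cycles is $\pi_\theta(x)$ times the product of the cycle probabilities. Given $X_0=x$, the past cycles, listed from the most recent, are thus i.i.d. copies of an ordinary cycle. They are independent of $A_0$. For $y\ne x$, the entry $Z(y)$ is the last action at $y$ in the first listed cycle that visits $y$. This is what TABLE computes.

*Part (c).* By (a), the logarithmic gradient of each positive probability $P_\theta\{X_0=x,Z=z\}$ is $s_\theta(z)-E_\theta s_\theta(Z)$. The pair $(X_0,A_0)=(X_0,Z(X_0))$ is a function of $(X_0,Z)$. Both formulas follow by differentiating finite sums. ∎

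## APPENDIX 2: PROOFS OF THEOREMS 3.5 AND 3.6

**Step 1. Geometry of the barrier.** If $q\in\mathcal Q$ is positive, it is stationary for the policy proportional to $q(x,\cdot)$. By uniqueness of the stationary law,

$$(\mathrm A.1)\qquad q_{\theta+\log(q/q_\theta)}=q,$$

where the operations are coordinatewise. So $q_\theta$ ranges over all positive points of $\mathcal Q$. These are dense in $\mathcal Q$, and hence $\inf_\theta\alpha(\theta)=\alpha^*$.

Let $q^\lambda$ minimize $\lambda\langle f,q\rangle-\sum_j\log q(j)$ over $\mathcal Q$. It is positive, so the first-order condition holds with equality:

$$(\mathrm A.2)\qquad \lambda\langle f,q-q^\lambda\rangle=\sum_j\Big(\frac{q(j)}{q^\lambda(j)}-1\Big),\qquad q\in\mathcal Q.$$

Write

$$w=q_\theta/q^\lambda,\qquad \Gamma_\lambda(\theta)=\Phi_\lambda(\theta)-\min\Phi_\lambda,\qquad U_\lambda(\theta)=\lambda[\alpha(\theta)-\alpha^*].$$

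By (A.2), $\Gamma_\lambda(\theta)=\sum_j(w_j-1-\log w_j)$.

Apply (A.2) to $q_\theta$ and to a minimizer of $\langle f,\cdot\rangle$, and subtract. This gives $U_\lambda(\theta)\le\sum_jw_j$. Since $w_j-1-\log w_j\ge w_j/2-\log2$, we get

$$(\mathrm A.3)\qquad U_\lambda(\theta)\le2\Gamma_\lambda(\theta)+2N.$$

Next we show that

$$(\mathrm A.4)\qquad \Gamma_\lambda(\theta)\ge1\quad\text{implies}\quad\|\nabla\Phi_\lambda(\theta)\|\ge1/2.$$

Put $v=1/w-1$. By (A.1), the parameter $\theta+\log(1+tv)$ has stationary law $q_\theta+t(q^\lambda-q_\theta)$ for $0\le t\le1$. Differentiate $\Phi_\lambda$ along this curve at $t=0$ and use (A.2):

$$R:=-\langle\nabla\Phi_\lambda(\theta),v\rangle=\sum_j\Big(w_j+\frac1{w_j}-2\Big)=\sum_j\frac{v_j^2}{1+v_j}.$$

Since $1/w_j-1\ge-\log w_j$, we have $R\ge\Gamma_\lambda(\theta)\ge1$. Also $R\ge\|v\|^2/(1+\|v\|)$. Using the first bound when $\|v\|\le1$ and the second otherwise gives $R\ge\|v\|/2$. The Cauchy-Schwarz inequality now yields (A.4).

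**Step 2. Curvature.** By Theorem 2.4(a) and (3.1), the law of $(X_0,Z)$ is proportional to $c(x,z)e^{\langle\theta,z\rangle}$. Fix a unit vector $h$, put $Y=\langle h,Z\rangle$, and let primes denote derivatives in the direction $h$. Then

$$(\log q_\theta(j))'=E_\theta[Y\mid j]-E_\theta Y,\qquad (\log q_\theta(j))''=\mathrm{Var}_\theta(Y\mid j)-\mathrm{Var}_\theta Y.$$

Any two tables are within distance $\sqrt{2d}$, so $Y$ lies in an interval of that length. Consequently,

$$(\mathrm A.5)\qquad |(\log q_\theta(j))'|\le\sqrt{2d},\qquad |(\log q_\theta(j))''|\le d/2.$$

Linear programming duality provides reduced costs $r\ge0$ with $\langle f,q\rangle-\alpha^*=\langle r,q\rangle$ on $\mathcal Q$. Thus $U_\lambda$ is a nonnegative combination of the $q_\theta(j)$, and (A.5) gives

$$(\mathrm A.6)\qquad |U_\lambda'|\le\sqrt{2d}\,U_\lambda,\qquad U_\lambda''\le\tfrac52d\,U_\lambda.$$

Suppose that $M\ge N$, $U_\lambda(\theta)\le4M$, $\|\Delta\|^2\le1/(8d)$ and $\tilde\lambda\ge\lambda$. On the segment from $\theta$ to $\theta+\Delta$, (A.6) gives $U_\lambda\le4Me^{1/2}\le7M$. On this segment, therefore,

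$$\Phi_\lambda''\le\tfrac{35}2dM+\tfrac12dN\le18dM.$$

Moreover, $\Phi_{\tilde\lambda}-\Phi_\lambda=(\tilde\lambda/\lambda-1)U_\lambda\ge0$, so $\min\Phi_{\tilde\lambda}\ge\min\Phi_\lambda$. Taylor's formula now yields

$$(\mathrm A.7)\qquad \Gamma_{\tilde\lambda}(\theta+\Delta)\le\Gamma_\lambda(\theta)+\langle\nabla\Phi_\lambda(\theta),\Delta\rangle+9dM\|\Delta\|^2+7M\Big(\frac{\tilde\lambda}\lambda-1\Big).$$

Finally, $\Phi_\lambda\ge0$ and $U_\lambda\le\lambda$. With (3.3), this gives

$$(\mathrm A.8)\qquad \Gamma_M(0)\le M(1+\kappa).$$

**Step 3. Proof of Theorem 3.5.** Write $\Gamma_n$, $U_n$ and $g_n$ for the values of $\Gamma_{\lambda_n}$, $U_{\lambda_n}$ and $\nabla\Phi_{\lambda_n}$ at $\theta_n$. Let $E_n$ denote expectation given the first $n$ iterations. From (3.4) and $N\le\lambda_n$,

$$\|\eta_{n+1}\|^2\le\tfrac92d\lambda_n^2,\qquad \gamma_n\le1,\qquad \gamma_n\lambda_n^2=\frac1{2^{11}d^2M},\qquad \frac{\lambda_{n+1}}{\lambda_n}-1\le\frac{\gamma_n}{256M}.$$

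Hence $\Delta=-\gamma_n\eta_{n+1}$ satisfies $\|\Delta\|^2\le1/(8d)$, and each of the last two terms of (A.7) is at most $\gamma_n/32$. On the event $\{U_n\le4M\}$,

$$\Gamma_{n+1}\le\Gamma_n-\gamma_n\langle g_n,\eta_{n+1}\rangle+\gamma_n/16.$$

Since $E_n\eta_{n+1}=g_n$, Hoeffding's lemma gives

$$E_ne^{-\gamma_n\langle g_n,\eta_{n+1}\rangle}\le\exp\Big(-\gamma_n\|g_n\|^2+\tfrac94d\lambda_n^2\gamma_n^2\|g_n\|^2\Big)\le e^{-\gamma_n\|g_n\|^2/2}.$$

If $\Gamma_n\ge1$, then (A.4) shows that $E_ne^{\Gamma_{n+1}}\le e^{\Gamma_n-\gamma_n/16}$. If $\Gamma_n<1$, the bound is $e^{\Gamma_n+\gamma_n/16}$, which exceeds the previous expression by at most $2e\sinh(\gamma_n/16)\le\gamma_n/2$. Thus

$$(\mathrm A.9)\qquad E_ne^{\Gamma_{n+1}}\le e^{-\gamma_n/16}e^{\Gamma_n}+\gamma_n/2\qquad\text{on }\{U_n\le4M\}.$$

For $n<n_0$ we have $U_n\le\lambda_n=M$, so (A.9) always applies. Since $\kappa\ge\log2$, we have $n_0\gamma_0/16\ge8M\kappa\ge M(1+\kappa)$. Iterating (A.9) and using (A.8),

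$$Ee^{\Gamma_{n_0}}\le1+\frac{\gamma_0/2}{1-e^{-\gamma_0/16}}\le10.$$

Let $\tau$ be the first $n\ge n_0$ with $\Gamma_n>M$. For $n_0\le n<\tau$, (A.3) gives $U_n\le4M$, so (A.9) again applies. Stopping at $\tau\wedge(n_0+k)$, we obtain

$$e^MP\{\tau\le n_0+k\}\le10+\sum_{l=0}^{k-1}\frac{64M}{K+l}\le11+64M\log(1+k/K).$$

On the complementary event, $\alpha(\theta_n)-\alpha^*\le4M/\lambda_n$ for $n_0\le n\le n_0+k$. This is the first assertion.

For $k=\lceil16K/\varepsilon^2\rceil$, the final error is at most $\varepsilon$, and $\log(1+k/K)\le\log(18/\varepsilon^2)\le3/\varepsilon$. The failure probability is then at most

$$225Me^{-M}/\varepsilon\le225e^{-M/2}/\varepsilon\le\delta.\qquad∎$$

**Step 4. Proof of Theorem 3.6.** Take $M=N$ and $\gamma=1/(20dN)$. If $U_n\le4N$, then (A.5) and (A.6) give $\|g_n\|\le5N\sqrt{2d}$, so $\|\gamma g_n\|^2\le1/(8d)$. By (A.7),

$$\Gamma_{n+1}\le\Gamma_n-\tfrac12\gamma\|g_n\|^2+\tfrac18\gamma\,1\{n\ge n_1\}.$$

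For $n<n_1$ we have $U_n\le N$. Thus $\Gamma_n$ does not increase, and by (A.4) it falls by at least $\gamma/8$ whenever it is at least 1. By (A.8), $\Gamma_{n_1}\le1$.

For $n\ge n_1$, suppose $\Gamma_n\le2$. Since $N\ge2$, (A.3) gives $U_n\le4N$. The last display and (A.4) then give $\Gamma_{n+1}\le\max\{\Gamma_n,1+\gamma/8\}\le2$. By induction, $U_n\le4N$ for all $n\ge n_1$. ∎

## APPENDIX 3: PROOFS OF THEOREMS 4.2 AND 4.5

**Proof of Theorem 4.2.** Let $\mu$ be the uniform law on $S$, and let $P(\theta)$ be the state transition matrix of the original system. The stationary state law for (4.1) is

$$\beta\sum_{n\ge0}(1-\beta)^n\mu P(\theta)^n.$$

This is the law of the last state of a run, and its entries are at least $\beta/d$. So (3.3) holds with the stated $\kappa$.

The steady-state cost for (4.1) is $d^{-1}\sum_xJ_\theta(x)$, and its infimum is $d^{-1}\sum_xJ^*(x)$. Theorem 3.5 therefore gives $\sum_x[J_\theta(x)-J^*(x)]\le\varepsilon$ with probability at least $1-\delta$. Every term is nonnegative, which proves the accuracy claim.

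A call to TABLE$(x,a)$ must reach $x$, visit all states and return to $x$. The starting states of successive runs alone accomplish this within $O(d\log d)$ runs on average, for every $\theta$. Multiplying by the number of iterations gives the bound on runs. Each run has mean length at most $1/\beta$, so Wald's identity gives the bound on transitions.

TABLE can be implemented by keeping, for each state, its latest action and a flag that freezes this entry at the end of the first cycle visiting it. The storage is therefore $O(N)$. ∎

**Proof of Theorem 4.5(a).** Stationarity in the original system gives

$$(\mathrm A.10)\qquad \alpha(\theta)=\sum_x\pi_\theta(x)J_\theta(x).$$

Let $C_n\le n\alpha^*+H$ be the expected $n$-step cost, from $x$, of the policy in (4.3). Summation by parts shows that

$$J^*(x)\le\beta^2\sum_{n\ge1}(1-\beta)^{n-1}C_n\le\alpha^*+\beta H.$$

Now combine (A.10) with Theorem 4.2. ∎

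**Proof of Theorem 4.5(b).** Set

$$\beta=\frac{\varepsilon}{4D},\qquad \delta'=\frac{\delta}{4d^2},\qquad \rho=\frac{\delta'}{2d}.$$

By (A.10), $\min_yJ^*(y)\le\inf_\theta\alpha(\theta)=\alpha^*$. Steering first to a minimizing state shows that

$$(\mathrm A.11)\qquad J^*(x)\le\alpha^*+\beta D\qquad\text{for all }x.$$

*One starting state.* We first describe a procedure $\mathcal A_i$ that may restart the system, but only at a fixed state $i$. It maintains a set $C$, initially $\{i\}$. For each $x\in C\setminus\{i\}$, it stores a policy under which a run from $i$ reaches $x$ with probability at least $\rho$. By repeating such runs, it can place the system at any state of $C$ in mean time at most $1/(\beta\rho)$.

While $C\ne S$, form an auxiliary system by merging $S\setminus C$ into one absorbing state. Give that state cost 0, and give all pairs in $C$ cost 1. This system has at most $d$ states and $N$ pairs, and it can be simulated from a uniformly chosen state. Its normalized discounted cost from $i$ is

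$$1-E(1-\beta)^T,$$

where $T$ is the exit time from $C$. This is the probability that a run from $i$ does not leave $C$. By (4.4), its minimum is at most $\beta D\le1/4$.

Apply Theorem 4.2 to the auxiliary system, with accuracy $1/4$ and failure probability $\delta'$. On success, a run from $i$ under the resulting policy leaves $C$ with probability at least $1/2$. Make such runs until one leaves, add its exit state $y$ to $C$, and store the policy for $y$. The chance of selecting a state whose exit probability is below $\rho$ is at most $2d\rho=\delta'$. Count that outcome as a failure too.

After $d-1$ stages, $C=S$. Apply Theorem 4.2 to the original system with accuracy $\varepsilon/2$ and failure probability $\delta'$. On success, (A.10) and (A.11) give $\alpha(\theta)\le\alpha^*+\varepsilon$.

The probability of any failure is at most $2d\delta'=\delta/(2d)$. The mean number of transitions up to termination or the first failure is at most

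$$B=\big(N/(\varepsilon\delta)\big)^{O(1)}D\log(2D).$$

By Markov's inequality, $\mathcal A_i$ returns a correct answer within $2dB/\delta$ transitions with probability at least $1-\delta/d$.

*No restarts.* Keep one copy of $\mathcal A_i$ for each $i\in S$, and begin with the copy belonging to the initial state. Whenever the active copy asks for a restart, suspend it and activate the copy belonging to the current state. Stop as soon as some copy returns an answer.

By the strong Markov property, this process can be constructed by executing the $d$ procedures independently and joining their trajectory segments in the order just described. With probability at least $1-\delta$, all $d$ executions are correct and meet their time bounds. On that event, the first answer is correct and arrives within $2d^2B/\delta$ transitions. ∎
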